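# A dimension-free weighted-step algorithm for Cartesian $P_*(\kappa)$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point bounds for the Cartesian $P_*(\kappa)$ linear complementarity problem over symmetric cones grow with the rank of the cone and require an interior starting point. We remove both features, at the rate $O(1/\varepsilon)$ known for splitting methods on monotone problems. Suppose that the operator is scaled to have norm at most one and that a solution lies within distance $R$ of an arbitrary starting point. Our algorithm finds an exactly complementary pair satisfying the linear equation up to $\varepsilon$ in $O\big((1+4\kappa)^{3/2}\log(2+\kappa)\,R/\varepsilon\big)$ iterations, each with one projection onto the cone. It solves no linear system, and for fixed $\kappa$ it uses $O((R/\varepsilon)^{3/2})$ products with the operator and its adjoint. The method rests on a characterization of the Cartesian $P_*(\kappa)$ property by block weights. It extends to nonlinear maps with bounded Lipschitz derivative, and to arbitrary maximal monotone blocks, for which the order $R/\varepsilon$ of resolvent evaluations is optimal among deterministic methods. For every $\kappa>0$, methods that only form linear combinations of operator values cannot attain this rate.

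*2020 Mathematics Subject Classification.* 90C33, 90C60, 47H05.

*Key words and phrases.* Complementarity problems, Cartesian $P_*(\kappa)$ property, block weights, operator splitting, dimension-free complexity.

## 1. Introduction

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ be a product of Euclidean Jordan algebras, with total rank $r$ and symmetric cone $\mathcal K$. Given a linear operator $\mathcal A$ on $\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for

$$x,s\in\mathcal K,\qquad s=\mathcal Ax+q,\qquad \langle x,s\rangle=0. \tag{1}$$

Monotone instances include linear, second-order cone and semidefinite optimization. The standard tractable class beyond them is the $P_*(\kappa)$ class of Kojima et al. [11], which Luo and Xiu [15] carried over to symmetric cones in Cartesian form.

The complexity theory of this class has been built on interior-point methods (IPMs). Wang and Lesaja [23] obtained $O((1+4\kappa)\sqrt r\log(1/\varepsilon))$ iterations from a well-centered feasible point. For the nonnegative orthant, E.-Nagy and Végh [6] replaced $\kappa$ by its best value under row scaling. Ma, Végh and Vladu [16] showed that $O(r^{9/8}\sqrt{1+\kappa})$ iterations halve the gap on the orthant. For nonlinear $P_*(\kappa)$ maps there are bounds under smoothness conditions of scaled Lipschitz type [8].

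A well-centered feasible point is seldom at hand. Weighted paths and target following [2, 3] were designed for other starting points, and Mansouri, Pirhaji and Zangiabadi [17] applied this idea to the Cartesian $P_*(\kappa)$-SCLCP. Their starting point must still be strictly feasible. The bound stated in [17, Theorem 5.11] contains the factor $\sqrt{r\,\delta_c}$, where $\delta_c$ measures the lack of centrality.

For monotone problems there is a second theory, in which neither the rank nor the centrality appears. Anchored iterations start anywhere and reach residual $\varepsilon$ in $O(R/\varepsilon)$ steps, where $R$ is the distance to a solution [13, 24]; see also [4]. This order is optimal [20]. Extensions to nonmonotone maps assume a weak Minty or comonotonicity condition [5, 12], and the $P_*(\kappa)$ property implies neither for any $\kappa>0$ (Section 5.4). Descent on merit functions converges for uniform $P$-functions [9], but we know of no earlier $O(1/\varepsilon)$ dimension-free bound for the $P_*(\kappa)$ class, even on the orthant.

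We prove such a bound for the whole class.

- If (1) is solvable and $\mathcal A$ is Cartesian $P_*(\kappa)$ with $\|\mathcal A\|\le1$, then $O((1+4\kappa)^{3/2}\log(2+\kappa)R/\varepsilon)$ iterations suffice from any starting point. Each iteration projects once onto $\mathcal K$. The implied constant is independent of $r$, $N$ and $\dim\mathcal V$ (Corollary 5.7).
- The cones may be replaced by maximal monotone operators, and $\mathcal Ax+q$ by a Cartesian $P_*(\kappa)$ map on $\mathcal V$ with bounded Lipschitz derivative. The bound stays $O(1/\varepsilon)$ and also involves the Lipschitz constant. On bounded domains only the derivatives need the $P_*(\kappa)$ property, and the bound is linear in $1+4\kappa$ (Theorem 5.6).
- Methods that only form linear combinations of operator values, such as the extragradient method and its anchored variants, need at least order $\varepsilon^{-1/\omega}$ evaluations on unconstrained $P_*(\kappa)$ problems. Here $\omega<1$ for every $\kappa>0$, and $\omega\to0$ as $\kappa\to\infty$ (Theorem 5.9).

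These bounds are polynomial in $1/\varepsilon$, so they complement the IPM bounds and do not replace them at high accuracy.

Our starting point is the estimate $\|d_x-d_s\|^2\le(1+4\kappa)\|d_x+d_s\|^2$ for search directions [17, Corollary 5.2]. For $\kappa=0$ it is the nonexpansiveness behind Peaceman–Rachford splitting [14]. We show that the factor $1+4\kappa$ disappears if suitable block weights are placed both in the right-hand side of the search system and in the norm. The weights exist by a fixed point argument, and an equally good step is found by smooth convex minimization. Fixed row weights are used in [6], and varying weights of a different kind occur in the analysis of [16]. We take the anchoring from Browder [1] and Halpern [7], and the inner method from Nesterov [19].

Section 2 fixes the setting. Section 3 introduces the path and proves the theorem on weights. The algorithm is stated in Section 4. Section 5 contains its analysis and the lower bounds, and Section 6 lists what remains open.

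## 2. Preliminaries

From now on $\mathcal V_1,\dots,\mathcal V_N$ are arbitrary finite-dimensional Euclidean spaces. We write $x_j$ for the $j$-th block of $x\in\mathcal V$, so that $\|x\|^2=\sum_j\|x_j\|^2$. We consider the problem

$$0\in F(x)+T(x), \tag{P}$$

where $F:\mathcal V\to\mathcal V$, $T=T_1\times\cdots\times T_N$, and each $T_j$ is maximal monotone on $\mathcal V_j$. The following notation is used throughout.

- **Resolvent and reflection:** $J:=(I+T)^{-1}$ and $\phi:=2J-I$. Both act block by block.
- **Symmetric cones:** Problem (1) is (P) with $F(x)=\mathcal Ax+q$ and $T$ the normal cone operator of $\mathcal K$. Then $J$ is the projection onto $\mathcal K$, which costs one spectral decomposition, and $\phi(y)=|y|$.
- **Approximate solution:** An *$\varepsilon$-solution* is a pair $(x,s)$ with $-s\in T(x)$ and $\|s-F(x)\|\le\varepsilon$. For (1) this means $x,s\in\mathcal K$, $\langle x,s\rangle=0$ and $\|s-\mathcal Ax-q\|\le\varepsilon$.
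- **Weights:** For $\kappa\ge0$ we put
$$\chi:=1+4\kappa,\qquad \psi(a):=\max\{a,\chi a\},\qquad W:=\Big[\frac1{2\chi},\frac12\Big]^N .$$
For $w\in W$ and $g\in\mathcal V$, the vector $w\cdot g$ has blocks $w_jg_j$.

**Definition 2.1.** The map $F$ is *Cartesian $P_*(\kappa)$* if

$$\sum_{j=1}^N\psi\big(\langle x_j-x'_j,\,F(x)_j-F(x')_j\rangle\big)\ge0\qquad\text{for all }x,x'\in\mathcal V .$$

For linear maps this is [17, Definition 2.1]. The function $\psi$ is continuous, increasing and positively homogeneous. In particular, the derivatives of a differentiable Cartesian $P_*(\kappa)$ map are Cartesian $P_*(\kappa)$ operators.

**Assumption 2.2.** The map $F$ is differentiable on $\mathcal V$, with $\|F'(x)\|\le1$ and $\|F'(x)-F'(x')\|\le L\|x-x'\|$. The point $x^0\in\mathcal V$ is arbitrary, and one of the following holds.

- **Case I.** $F$ is Cartesian $P_*(\kappa)$ and (P) has a solution $x^*$. We set $R:=\|x^0-x^*\|$ and $\sigma:=\sqrt\chi$.
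- **Case II.** Every $F'(x)$ is Cartesian $P_*(\kappa)$ and $\operatorname{dom}T$ is bounded. We set $R:=\sup_{z\in\operatorname{dom}T}\|x^0-z\|$ and $\sigma:=1$.

For a bounded derivative, $\|F'\|\le1$ is a normalization, since dividing $F$ and $T$ by a positive number changes neither the solutions nor $\kappa$. For affine $F$ we have $L=0$.

**Lemma 2.3** (Minty [18]). *The resolvent $J$ is single-valued and defined on all of $\mathcal V$. Moreover, $\|\phi(y)_j-\phi(y')_j\|\le\|y_j-y_j'\|$ for all $y,y'$ and $j$.*

For $x\in\mathcal V$ we define

$$\hat x:=J(x-F(x)),\qquad \hat s:=\hat x-x+F(x),\qquad \rho(x):=\phi(x-F(x))-x-F(x)=2(\hat x-x). \tag{2}$$

**Lemma 2.4.** *If $x$ solves* (P)*, then $\rho(x)=0$. For every $x$, the pair $(\hat x,\hat s)$ is a $\|\rho(x)\|$-solution.*

*Proof.* If $-F(x)\in T(x)$, then $\hat x=x$. In general, the definition of $J$ gives $-\hat s\in T(\hat x)$, and

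$$\|\hat s-F(\hat x)\|\le\|\hat x-x\|+\|F(x)-F(\hat x)\|\le\|\rho(x)\|. \qquad\square$$

## 3. The path and the weighted search directions

We embed the equation $\rho(x)=0$ in the family

$$g(x;\mu):=(1-\mu)\,\phi(x-F(x))+\mu p^0-x-F(x)=0,\qquad p^0:=x^0+F(x^0), \tag{3}$$

where $0<\mu\le1$. Since $g(x^0;1)=0$, every starting point lies on its own path. With $v(x):=\phi(x-F(x))-p^0$ we have

$$g(x;\mu)=\rho(x)-\mu\,v(x). \tag{4}$$

Let $\mathcal A=F'(x)$ and $g=g(x;\mu)$. Consider the search system

$$\mathcal Ad_x-d_s=0,\qquad d_x+d_s=w\cdot g. \tag{5}$$

It has the form of [17, (8)], without Nesterov–Todd scaling. For affine $F$ and $\mu=0$, the weights $w_j=1$ give a Peaceman–Rachford step and $w_j=\frac12$ a Douglas–Rachford step. We write

$$\mathcal P:=I+\mathcal A,\qquad \mathcal Q:=I-\mathcal A,$$

so that $\|(\mathcal Pd)_j\|^2-\|(\mathcal Qd)_j\|^2=4\langle d_j,(\mathcal Ad)_j\rangle$. The next theorem says that weights in $W$ can make (5) behave as in the monotone case exactly when $\mathcal A$ is Cartesian $P_*(\kappa)$.

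**Theorem 3.1.** *For a linear operator $\mathcal A$ on $\mathcal V$, the following are equivalent.*

(a) *$\mathcal A$ is Cartesian $P_*(\kappa)$.*

(b) *For every $g\in\mathcal V$ there are $w\in W$ and $d\in\mathcal V$ such that*

$$\mathcal Pd=w\cdot g,\qquad \sum_j\frac{\|(\mathcal Qd)_j\|^2}{w_j}\le\sum_j\frac{\|(\mathcal Pd)_j\|^2}{w_j}. \tag{6}$$

*Proof.* Assume (a). If $\mathcal Ad=-d$, then $0\le\sum_j\psi(-\|d_j\|^2)=-\|d\|^2$. Hence $\mathcal P$ is invertible. For $w\in W$ let

$$d(w):=\mathcal P^{-1}(w\cdot g),\qquad a_j(w):=\langle d(w)_j,(\mathcal Ad(w))_j\rangle .$$

The map sending $w$ to the projection of $w-a(w)$ onto $W$ is continuous, so it has a fixed point $w$ by Brouwer's theorem. At this point, $a_j>0$ forces $w_j=1/(2\chi)$, and $a_j<0$ forces $w_j=1/2$. Therefore

$$\sum_j a_j/w_j=2\sum_j\psi(a_j)\ge0,$$

which is (6).

Assume (b), and let $z\in\mathcal V$. Apply (b) to $g=\mathcal Q^*z$, and put $u=\mathcal P^*z$ and $S=\sum_jw_j\|g_j\|^2$. The right-hand side of the inequality in (6) equals $S$. Since $\mathcal P$ and $\mathcal Q$ commute,

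$$S=\langle g,\mathcal Pd\rangle=\langle u,\mathcal Qd\rangle\le\Big(\sum_jw_j\|u_j\|^2\Big)^{1/2}S^{1/2}.$$

Thus $S\le\sum_jw_j\|u_j\|^2$, that is, $\sum_jw_j\langle z_j,(\mathcal A^*z)_j\rangle\ge0$. As $2\chi w_j\in[1,\chi]$, we have $2\chi w_ja\le\psi(a)$ for all real $a$. So (b) implies that $\mathcal A^*$ is Cartesian $P_*(\kappa)$. By the first part, $\mathcal A^*$ then satisfies (b), and hence $\mathcal A=\mathcal A^{**}$ satisfies (a). $\square$

The proof also shows that $\mathcal A$ and $\mathcal A^*$ admit the same $\kappa$. For one-dimensional blocks this is known; see [22] and [16, Theorem 2.6].

## 4. The algorithm

We measure proximity to the path by

$$\delta(x;\mu):=\frac{\|g(x;\mu)\|}{\mu}. \tag{7}$$

The fixed point in Theorem 3.1 never has to be computed. Fix $x$ and $0<\mu\le\frac12$, let $\mathcal A=F'(x)$ and $g=g(x;\mu)$, and put

$$a_j(d):=\|g_j-(\mathcal Pd)_j\|,\qquad b_j(d):=(1-\mu)\|(\mathcal Qd)_j\| .$$

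We use the weighted least-squares function

$$\Phi(d,w):=\sum_j\Big(\frac{a_j(d)^2}{1-w_j}+\frac{b_j(d)^2}{w_j}\Big)+\mu\|d\|^2,\qquad \Phi(d):=\min_{w\in W}\Phi(d,w). \tag{8}$$

A minimizing weight $w_j$ is the point of $[\frac1{2\chi},\frac12]$ nearest to $b_j/(a_j+b_j)$, and is arbitrary if $a_j=b_j=0$. Lemma 5.1 shows that $\nabla\Phi(d)=\nabla_d\Phi(d,w)$ for this $w$. A gradient therefore costs one product with $\mathcal A$, one with $\mathcal A^*$, and $O(\dim\mathcal V)$ further operations.

The search direction is $d^m$, where $m:=\lceil9\sqrt{\chi/\mu}\,\rceil$, $d^0=z^0=0$, $\alpha_i:=2/(i+2)$, and

$$\begin{aligned}
u^i&=(1-\alpha_i)d^i+\alpha_iz^i,\\
z^{i+1}&=z^i-\frac{i+1}{68\chi}\nabla\Phi(u^i),\\
d^{i+1}&=(1-\alpha_i)d^i+\alpha_iz^{i+1}.
\end{aligned} \tag{9}$$

**Algorithm 1: The weighted-step algorithm**

**Step 0 (Start):** Take $\varepsilon>0$ and any $x^0\in\mathcal V$. Set $x=x^0$ and $\mu=1$.

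**Step 1 (Stopping test):** If $\|\rho(x)\|\le\varepsilon$, return the pair $(\hat x,\hat s)$ of (2).

**Step 2 (Parameter update):** Replace $\mu$ by $\mu/2$, and then set $\tau=\delta(x;\mu)/(7\sigma)$.

**Step 3 (Weighted steps):** While $\delta(x;\mu)>\tau$, compute $d^m$ by (9) and replace $x$ by

$$x^+=x+\frac{d^m}{1+2L\,\delta(x;\mu)}. \tag{10}$$

Then return to Step 1.

An *iteration* is one execution of (10). The values $F(x)$ and $J(x-F(x))$ determine $\rho(x)$ and every $g(x;\mu)$. Hence $F$ and $J$ are evaluated once at the start and once per iteration. The algorithm uses $\kappa$ and $L$, but not $R$. For affine $F$ it takes full steps.

## 5. Convergence analysis

Assumption 2.2 is in force until the end of Section 5.3. We first show that optimizing the weights in (8) leaves a smooth convex function.

**Lemma 5.1.** *The function $\Phi(d)$ is convex and differentiable. If $w$ attains the minimum in (8) at $u$, then $\nabla\Phi(u)=\nabla_d\Phi(u,w)$. Moreover, for all $u$ and $h$,*

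$$\Phi(u+h)\le\Phi(u)+\langle\nabla\Phi(u),h\rangle+17\chi\|h\|^2. \tag{11}$$

*Proof.* The function $(y,t)\mapsto\|y\|^2/t$ is convex for $t>0$. Hence $\Phi(d,w)$ is jointly convex, and its minimum over $w\in W$ is convex in $d$.

Since $\|\mathcal P\|,\|\mathcal Q\|\le2$, the quadratic part of $\Phi(\cdot,w)$ at $h$ is at most $(8+8\chi+1)\|h\|^2$. Consequently,

$$\Phi(u+h)\le\Phi(u+h,w)\le\Phi(u)+\langle\nabla_d\Phi(u,w),h\rangle+17\chi\|h\|^2 .$$

This forces every subgradient of $\Phi$ at $u$ to equal $\nabla_d\Phi(u,w)$, and the lemma follows. $\square$

### 5.1. The effect of a weighted step

**Lemma 5.2.** *The direction computed by (9) satisfies*

$$\Phi(d^m)\le\Big(1-\frac{\mu}{4\chi}\Big)\|g\|^2 .$$

*Proof.* Let $w$ and $d^*$ satisfy (6), and put

$$S:=\sum_jw_j\|g_j\|^2\ge\frac{\|g\|^2}{2\chi}.$$

Both sums in (6) are at most $S$. Since $w_j\le\frac12$, both $\|\mathcal Pd^*\|^2$ and $\|\mathcal Qd^*\|^2$ are at most $S/2$. As $d^*=\frac12(\mathcal Pd^*+\mathcal Qd^*)$, we get $\|d^*\|^2\le S/2$. Also $a_j(d^*)=(1-w_j)\|g_j\|$. Using $\mu\le\frac12$, we obtain

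$$\Phi(d^*)\le\Phi(d^*,w)\le\|g\|^2-S+(1-\mu)^2S+\frac{\mu S}2\le\|g\|^2-\mu S. \tag{12}$$

The point $d^*$ need not minimize $\Phi$, so we include the usual estimate for (9). Let $E_i:=\Phi(d^i)-\Phi(d^*)$. We have $d^{i+1}-u^i=\alpha_i(z^{i+1}-z^i)$. By (11) and convexity,

$$E_{i+1}\le(1-\alpha_i)E_i+\alpha_i\langle\nabla\Phi(u^i),z^{i+1}-d^*\rangle+17\chi\alpha_i^2\|z^{i+1}-z^i\|^2 .$$

By (9), the middle term equals

$$\frac{68\chi}{(i+1)(i+2)}\Big(\|z^i-d^*\|^2-\|z^{i+1}-d^*\|^2-\|z^{i+1}-z^i\|^2\Big).$$

The coefficient here is at least $17\chi\alpha_i^2$. Therefore

$$(i+1)(i+2)E_{i+1}\le i(i+1)E_i+68\chi\big(\|z^i-d^*\|^2-\|z^{i+1}-d^*\|^2\big).$$

Summing over $0\le i<m$ gives

$$E_m\le\frac{68\chi\|d^*\|^2}{m^2}\le\frac{34}{81}\mu S\le\frac{\mu S}2 .$$

With (12), this yields $\Phi(d^m)\le\|g\|^2-\mu S/2$, and the lower bound on $S$ finishes the proof. $\square$

The direction was computed from $\mathcal A$ and $g$ alone. The next lemma shows that it is effective whatever the blocks $T_j$ are.

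**Lemma 5.3.** *Let $\delta:=\delta(x;\mu)>0$. The point (10) satisfies*

$$\delta(x^+;\mu)\le\Big(1-\frac{\mu}{8\chi(1+2L\delta)}\Big)\delta .$$

*Proof.* Define

$$\Gamma(d):=\Big(\sum_j\big(a_j(d)+b_j(d)\big)^2\Big)^{1/2}.$$

This function is convex, and $\Gamma(0)=\|g\|$. Let $y=x-F(x)$. For any $d$, write $F(x+d)=F(x)+\mathcal Ad+e$, where $\|e\|\le\frac L2\|d\|^2$. Then

$$\begin{aligned}
g(x+d;\mu)={}&g-\mathcal Pd+(1-\mu)\big(\phi(y+\mathcal Qd)-\phi(y)\big)\\
&-e+(1-\mu)\big(\phi(y+\mathcal Qd-e)-\phi(y+\mathcal Qd)\big).
\end{aligned}$$

By Lemma 2.3, the $j$-th block of the first line on the right has norm at most $a_j(d)+b_j(d)$. The second line has norm at most $2\|e\|$. Thus

$$\|g(x+d;\mu)\|\le\Gamma(d)+L\|d\|^2. \tag{13}$$

The inequality $(a+b)^2\le a^2/(1-t)+b^2/t$, valid for $0<t<1$, gives $\Gamma(d)^2+\mu\|d\|^2\le\Phi(d)$. Lemma 5.2 and $\|g\|=\mu\delta$ now yield

$$\Gamma(d^m)\le\frac{\|g\|^2+\Gamma(d^m)^2}{2\|g\|}\le\Big(1-\frac\mu{8\chi}\Big)\|g\|-\frac{\|d^m\|^2}{2\delta}.$$

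Let $\theta=1/(1+2L\delta)$. By (13) and the convexity of $\Gamma$,

$$\|g(x+\theta d^m;\mu)\|\le\Big(1-\frac{\theta\mu}{8\chi}\Big)\|g\|-\theta\Big(\frac1{2\delta}-L\theta\Big)\|d^m\|^2 .$$

Since $L\theta\le1/(2\delta)$, the last term can be dropped. $\square$

### 5.2. Updating the parameter $\mu$

By (4), the effect of changing $\mu$ is governed by $v(x)$. We bound this vector in terms of the proximity measure.

**Lemma 5.4.** *If $0<\mu\le\frac12$, or if $(x,\mu)=(x^0,1)$, then*

$$\|v(x)\|\le\sigma\big(4R+\delta(x;\mu)\big).$$

*Proof.* Write $\delta=\delta(x;\mu)$.

In Case I, let $p=x+F(x)$ and $y=x-F(x)$, and define $p^*,y^*$ from $x^*$ in the same way. Lemma 2.4 gives $\phi(y^*)=p^*$, and $\|p^0-p^*\|\le2R$ because $F$ is $1$-Lipschitz. Put

$$U:=\phi(y)-\phi(y^*),\qquad B:=p^0-p^*-\frac{g(x;\mu)}\mu .$$

By (3), $p-p^*=(1-\mu)U+\mu B$. Convexity of the squared norm and Lemma 2.3 give

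$$4\langle x_j-x_j^*,F(x)_j-F(x^*)_j\rangle=\|p_j-p_j^*\|^2-\|y_j-y_j^*\|^2\le\mu\big(\|B_j\|^2-\|U_j\|^2\big).$$

We have $\psi(a-b)\le\chi a-b$ for $a,b\ge0$. Definition 2.1 therefore implies $\|U\|^2\le\chi\|B\|^2$. Since $v(x)=U+p^*-p^0$,

$$\|v(x)\|\le\sqrt\chi\,(2R+\delta)+2R\le\sqrt\chi\,(4R+\delta).$$

In Case II, $\hat x\in\operatorname{dom}T$, so $\|\hat x-x^0\|\le R$. From

$$v(x)=(\hat x-x^0)+\big(F(\hat x)-F(x^0)\big)+(\hat x-x)+\big(F(x)-F(\hat x)\big)$$

and (4) we obtain

$$\|v(x)\|\le2R+\|\rho(x)\|\le2R+\mu\delta+\mu\|v(x)\| .$$

This proves the claim for $\mu\le\frac12$. For $x=x^0$ we have $v(x)=2(\hat x-x^0)$, whose norm is at most $2R$. $\square$

For the iteration count we use the abbreviation

$$\beta:=\log(7\sigma)+14\sigma LR>1 .$$

**Lemma 5.5.** *Whenever Step 1 is reached,*

$$\delta(x;\mu)\le R\qquad\text{and}\qquad\|\rho(x)\|\le6\sigma\mu R .$$

*An execution of Step 3 with parameter $\mu$ takes at most $9\chi\beta/\mu$ iterations.*

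*Proof.* Initially $\delta(x^0;1)=0$. Suppose that $\delta(x;\mu)\le R$ at Step 1. Lemma 5.4 gives $\|v(x)\|\le5\sigma R$. By (4), $\|\rho(x)\|\le6\sigma\mu R$ and

$$\delta(x;\mu/2)\le2\delta(x;\mu)+\|v(x)\|\le7\sigma R .$$

Hence $\tau\le R$, and the inequality $\delta\le R$ is restored when Step 3 ends.

Now let $\mu$ denote the updated parameter, and let $\delta_0,\delta_1,\dots$ be the values of the proximity measure in Step 3. If $\delta_0=0$, no iteration is made. Otherwise, by Lemma 5.3, the quantity $\log\delta_k+2L\delta_k$ decreases by at least $\mu/(8\chi)$ per iteration while $\delta_k$ stays positive. If $\delta_k>\tau=\delta_0/(7\sigma)$, it follows that

$$\frac{k\mu}{8\chi}\le\log(7\sigma)+2L\delta_0\le\beta .$$

So Step 3 ends after at most $8\chi\beta/\mu+1\le9\chi\beta/\mu$ iterations. $\square$

### 5.3. Complexity analysis

Summing over the values of $\mu$ gives the main theorem.

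**Theorem 5.6.** *Under Assumption 2.2, Algorithm 1 returns an $\varepsilon$-solution of* (P) *after at most*

$$216\,(1+4\kappa)\,\sigma\big(\log(7\sigma)+14\sigma LR\big)\frac R\varepsilon$$

*iterations, where $\sigma=\sqrt{1+4\kappa}$ in Case I and $\sigma=1$ in Case II. The total number of gradient evaluations in (9) is at most*

$$140\,\beta\Big(\frac{12\chi\sigma R}{\varepsilon}\Big)^{3/2}.$$

*Proof.* By Lemma 2.4, the returned pair is an $\varepsilon$-solution. Step 3 is executed with parameter $\mu$ only if the stopping test failed at $2\mu$. By Lemma 5.5, this requires

$$\frac1\mu<M:=\frac{12\sigma R}\varepsilon .$$

The values of $1/\mu$ are distinct powers of two, so their sum is less than $2M$. The number of iterations is thus at most $18\chi\beta M$, which is the first bound.

An iteration uses $m\le10\sqrt{\chi/\mu}$ gradients. Their total number is at most

$$90\beta\sum_\mu\Big(\frac\chi\mu\Big)^{3/2}\le\frac{90\,\beta\,(\chi M)^{3/2}}{1-2^{-3/2}}\le140\,\beta\,(\chi M)^{3/2}.\qquad\square$$

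**Corollary 5.7.** *Let $\mathcal A$ be Cartesian $P_*(\kappa)$, let $\alpha>0$ be a known upper bound for $\|\mathcal A\|$, and let (1) have a solution $x^*$. From any $x^0\in\mathcal V$, an $\varepsilon$-solution of (1) is obtained with at most*

$$1+216\,(1+4\kappa)^{3/2}\log\big(7\sqrt{1+4\kappa}\,\big)\,\frac{\alpha\|x^0-x^*\|}\varepsilon$$

*projections onto $\mathcal K$, and without solving a linear system.*

*Proof.* Apply Case I to $F(x)=(\mathcal Ax+q)/\alpha$, with $L=0$ and accuracy $\varepsilon/\alpha$, and return $(\hat x,\alpha\hat s)$. $\square$

Under an error bound, restarting gives a linear rate in which the dimension again does not appear.

**Corollary 5.8.** *Let $F(x)=\mathcal Ax+q$ satisfy Case I, and let $\varepsilon<\|\rho(x^0)\|$. Suppose that every $x$ is within distance $\eta\|\rho(x)\|$ of a solution. Then restarts of Algorithm 1 give an $\varepsilon$-solution in at most*

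$$432\,\chi^{3/2}\log(7\sqrt\chi)\;\eta\,\Big\lceil\log_2\frac{\|\rho(x^0)\|}\varepsilon\Big\rceil$$

*iterations. If $\sum_j\max\{\langle d_j,(\mathcal Ad)_j\rangle,0\}\ge c\|d\|^2$ for all $d$ and some $c>0$, one may take $\chi=1/c$ and $\eta=2/c$.*

*Proof.* Start each run at the last iterate $x$, with accuracy $\|\rho(x)\|/2$. The ratio of distance to accuracy is at most $2\eta$, so Theorem 5.6 gives the first assertion.

For the second, $\sum_j|\langle d_j,(\mathcal Ad)_j\rangle|\le\|d\|^2$ shows that $c\le1$ and that $\chi=1/c$ is admissible. Put $d=\hat x-x^*$ and $e=\hat s-F(\hat x)$. Monotonicity of $T_j$ gives $\langle d_j,(\mathcal Ad)_j\rangle\le\|d_j\|\|e_j\|$. Hence $c\|d\|\le\|e\|\le\|\rho(x)\|$, and

$$\|x-x^*\|\le\Big(\frac1c+\frac12\Big)\|\rho(x)\|\le\frac2c\|\rho(x)\|. \qquad\square$$

### 5.4. Lower bounds

Take $N=1$ and $F=0$. Every nonexpansive map is the reflection $\phi$ of some maximal monotone $T$, and an $\varepsilon$-solution $(x,s)$ gives the point $y=x-s$ with $\|\phi(y)-y\|\le2\varepsilon$. Park and Ryu [20] proved that, in sufficiently high dimension, every deterministic method using $k$ evaluations of a nonexpansive map has worst-case residual at least of order $R/k$. Thus the order $R/\varepsilon$ of resolvent evaluations in Case I of Theorem 5.6 cannot be improved by a deterministic method.

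We now show that the usual methods for monotone maps lose this order as soon as $\kappa>0$.

**Theorem 5.9.** *For every $\kappa>0$ there are $\omega\in(0,1)$ and $c>0$ with the following property. For each $k$ there are a $P_*(\kappa)$ matrix $\mathcal A$ (with one-dimensional blocks) with $\|\mathcal A\|\le1$ and a unit vector $x^*$ such that, for $F(x)=\mathcal A(x-x^*)$, every sequence with*

$$x^0=0,\qquad x^{i+1}\in\operatorname{span}\{F(x^0),\dots,F(x^i)\}$$

*satisfies $\|F(x^k)\|\ge c\,(k+1)^{-\omega}$. One can take $\omega\to0$ as $\kappa\to\infty$.*

*Proof.* We use cyclic matrices, whose eigenvalues approach the boundary of Kellogg's region for $P$-matrices [10]. Let $\ell\ge3$ be odd, let $(\Pi d)_j=d_{j+1}$ be the cyclic shift on $\mathbb R^\ell$, and let $0<a<\cos(\pi/\ell)$.

Suppose that $d\neq0$ and $d_j(d_{j+1}+ad_j)\le0$ for all $j$. Then the signs of the $d_j$ alternate around an odd cycle, which is impossible. By compactness, the positive terms $d_j(d_{j+1}+ad_j)$ sum to at least $c_0\|d\|^2$ for some $c_0>0$. Hence $\Pi+aI$ is $P_*(\kappa)$ for all large $\kappa$.

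For $\ell=3$, one $c_0$ serves all $a\in[\frac14,\frac12)$, and $\langle d,(\Pi+aI)d\rangle\ge(a-\frac12)\|d\|^2$. So for any given $\kappa>0$, the matrix $\Pi+aI$ is $P_*(\kappa)$ when $a$ is close enough to $\frac12$.

Fix $\ell$ and $a$ such that $\Pi+aI$ is $P_*(\kappa)$. The number $\zeta=\exp(\mathrm i\pi(\ell-1)/\ell)$ is an eigenvalue of $\Pi$. Define $\omega\in(0,1)$ by

$$\arg(\zeta+a)=\pi-\frac{\omega\pi}2 .$$

Note that $\omega\to0$ as $\ell\to\infty$ and $a\to0$. Every $z$ in the closed sector $0\le\arg z\le\pi-\omega\pi/2$ can be written as $z=t_1(\zeta+a)+t_2$ with $t_1,t_2\ge0$. The matrix

$$\mathcal A_z:=t_1(\Pi+aI)+t_2I$$

is $P_*(\kappa)$, and its norm is at most a constant times $|z|$. Let $u$ be a unit vector in the real invariant plane of $\Pi$ belonging to $\zeta$ and $\bar\zeta$. Then $\|h(\mathcal A_z)u\|=|h(z)|$ for every real polynomial $h$.

Next we derive a Markov inequality at a corner, of the type due to Szegő [21]. Let $E\subset\mathbb C$ consist of $[0,1]$ and all points from which this segment is seen under an angle of at least $\omega\pi/2$. This set is compact and symmetric about the real axis. Its upper half $E^+$ lies in the above sector. With $\xi=z/(z-1)$, the function

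$$f(z)=\frac{1+\xi^{1/\omega}}{1-\xi^{1/\omega}}$$

maps the exterior of $E$ conformally onto $\{|f|>1\}$ and fixes $\infty$. Let $h$ have degree at most $n:=k+1$. By the maximum principle, $|h|\le|f|^n\max_E|h|$ outside $E$. At points outside $E$ with $|z|=\frac14n^{-\omega}$ we have $|\xi|^{1/\omega}\le1/(3n)$, and so $|f|^n\le(1+1/n)^n<3$. Cauchy's estimate gives

$$|h'(0)|\le12\,n^\omega\max_E|h|. \tag{14}$$

Let $\mathcal H$ be the affine space of real polynomials of degree at most $n$ with $h(0)=0$ and $h'(0)=1$. By (14) and the minimax theorem, there is a probability measure $\nu$ on $E^+$ such that

$$\int|h|^2\,d\nu\ge(12n^\omega)^{-2}\qquad\text{for all }h\in\mathcal H .$$

The functions $|h|^2$ span a finite-dimensional space. By Carathéodory's theorem we may therefore assume that $\nu$ has finitely many atoms $z_i$, with masses $\nu_i$. Put

$$C:=\max_{z\in E^+}\|\mathcal A_z\|,\qquad \mathcal A:=\frac1C\bigoplus_i\mathcal A_{z_i},\qquad x^*:=(\sqrt{\nu_i}\,u)_i .$$

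The matrix $\mathcal A$ is $P_*(\kappa)$ with norm at most one, and $C$ does not depend on $k$.

By induction, $x^k\in\operatorname{span}\{\mathcal Ax^*,\dots,\mathcal A^kx^*\}$. Thus $F(x^k)=-h(\mathcal A)x^*$ for some $h\in\mathcal H$. The polynomial $C\,h(z/C)$ also belongs to $\mathcal H$, and therefore $\|F(x^k)\|\ge(12Cn^\omega)^{-1}$. $\square$

Algorithm 1 is outside the scope of Theorem 5.9, because it uses block weights and the adjoint.

The matrices above also justify a remark in the Introduction. For $z=t(\zeta+a)$,

$$\frac{\langle u,\mathcal A_zu\rangle}{\|\mathcal A_zu\|^2}=\frac{\operatorname{Re}z}{|z|^2}\longrightarrow-\infty\qquad(t\downarrow0).$$

So no inequality $\langle d,\mathcal Ad\rangle\ge-\text{const}\cdot\|\mathcal Ad\|^2$ holds uniformly over the $P_*(\kappa)$ matrices of norm at most one. For unconstrained linear problems, this is the inequality required in [5, 12].

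## 6. Concluding remarks

The Cartesian $P_*(\kappa)$ property is equivalent to the existence of block weights, with ratio at most $1+4\kappa$, that restore the monotone estimate for the search system (5). For solvable Cartesian $P_*(\kappa)$-SCLCPs this gives an $O(1/\varepsilon)$ iteration bound from any starting point. The problem and the starting point enter the bound only through $\kappa$, the norm of the operator and the distance to a solution.

We have not shown that the powers of $1+4\kappa$ in Theorem 5.6 are best possible. We also do not know whether the $O(\varepsilon^{-3/2})$ products with the derivative and its adjoint can be reduced to $O(\varepsilon^{-1})$.
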